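# Negative Transfer without Model Shift in High Dimensions: Sharp Thresholds on the Curvature of the Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

When two linear regression tasks share their parameter and noise law, pooling them never increases the noise-averaged test error of least squares. We determine how far this guarantee extends to smooth, strongly convex losses, for Gaussian features in the proportional regime with more target samples than features. Let $K$ bound the ratio of the largest to the smallest second derivative of the loss. If $K\le\sqrt2$, then unweighted pooling lowers the target test error with high probability, for every bounded covariate shift, every data ratio, and every noise law of finite positive variance. For every $K>\sqrt2$, we construct an example in which pooling raises it. For Gaussian noise, the threshold is exactly $2$. The worst-case increase is a factor of order $K^2$. Even a correctly specified maximum likelihood estimator can lose an arbitrarily large factor.

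## 1 Introduction

Multi-task learning uses data from a related source task to improve predictions on a target task. It can also make them worse, which is called negative transfer. For high-dimensional linear regression, [1] explains the outcome by a trade-off (see also [2]). Source data reduce variance, while a difference between the task models adds bias. In particular, transfer is never negative without model shift, whatever the two covariance matrices are.

That conclusion rests on the closed form of least squares. It is natural to expect it for other losses, because it holds in fixed dimension. There the asymptotic covariance of an M-estimator is a fixed multiple of $(n_1\Sigma_1+n_2\Sigma_2)^{-1}$ [3]. The difficulty in high dimensions is that the two tasks have different residual distributions, even when their noise laws agree. They therefore use different parts of the loss.

Concretely, consider a source task $(X_1,Y_1)$ and a target task $(X_2,Y_2)$, where $Y_i=X_i\beta+\varepsilon_i$ and $X_i\in\mathbb R^{n_i\times p}$. For a convex loss $\rho$, we compare

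$$\hat\beta^{\rm MTL}=\arg\min_B\sum_{i=1}^2\sum_{j=1}^{n_i}\rho\big((Y_i-X_iB)_j\big),\qquad \hat\beta^{\rm STL}=\arg\min_B\sum_{j=1}^{n_2}\rho\big((Y_2-X_2B)_j\big).\tag{1.1}$$

For the square loss, the first estimator is hard parameter sharing with equal heads. Rescaling $\rho$ changes neither estimator, so we normalize $1\le\rho''\le K$. All results below assume Gaussian features, a smooth loss, and proportional sample sizes with $\lim n_2/p>1$.

**Negative transfer without model shift.** For every $K>\sqrt2$, pooling can increase the test error. The source covariance in our examples is a small multiple of the target covariance. Reaching the constant $\sqrt2$ uses $n_2/p$ close to one. For $K>2$, we give examples at every value of $n_2/p$.

**The examples are optimal.** For $K\le\sqrt2$, transfer is positive for all bounded covariate shifts, data ratios and finite-variance noise laws. For Gaussian noise, this holds up to $K=2$ and no further.

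**The size of the effect.** The worst ratio of the two test errors has order $K^2$. Matching the loss to the noise density does not keep this ratio bounded as $K$ grows.

## 2 Preliminaries

Let $\mathcal L_K$ be the class of $C^3$ losses with $\rho'(0)=0$, $1\le\rho''\le K$ and bounded $\rho'''$. Write $\psi=\rho'$. The target test error is

$$te(\hat\beta)=(\hat\beta-\beta)^\top\Sigma_2(\hat\beta-\beta).$$

**The High-Dimensional Setting.** We use the following assumption throughout. "With high probability" (whp) means with probability tending to one as $p\to\infty$.

**Assumption 2.1.** *The rows of $X_i$ are independent $N(0,\Sigma_i)$ vectors, and $X_1,X_2$ are independent. The singular values of $M=\Sigma_1^{1/2}\Sigma_2^{-1/2}$ stay in a compact subset of $(0,\infty)$. We have $n_i/p\to c_i$, where $c_1\in(0,\infty)$ and $c_2\in(1,\infty)$. All noise entries are i.i.d. copies of a variable $\varepsilon$, independent of the features, with $0<\operatorname{Var}\varepsilon<\infty$. The law of $\varepsilon$ and the loss $\rho\in\mathcal L_K$ do not depend on $p$.*

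Set $\gamma=1/c_2$ and $V=\mathbb E\psi(\varepsilon)^2$.

**Limiting Equations.** Let $Z\sim N(0,1)$ be independent of $\varepsilon$. For $\kappa>0$ and $r\ge0$, define the residual $R$ by

$$R+\kappa\psi(R)=\varepsilon+rZ.$$

We use three functions of $(\kappa,r)$:

$$\Gamma=\mathbb E\frac{\kappa\rho''(R)}{1+\kappa\rho''(R)},\qquad v=\mathbb E\psi(R)^2,\qquad P=\mathbb E[\psi(R)(\varepsilon-R)].$$

Gaussian integration by parts gives $\kappa\,\mathbb E[Z\psi(R)]=r\Gamma$. Hence

$$\kappa P=\kappa^2v-r^2\Gamma=\mathbb E(\varepsilon-R)^2-r^2(1-\Gamma).\tag{2.1}$$

A subscript $i$ denotes evaluation at $(\kappa_i,r_i)$. Index $0$ refers to single-task training. Indices $1$ and $2$ refer to the two tasks under pooling.

**Lemma 2.2.** *Condition on noise vectors whose empirical laws converge to the law of $\varepsilon$, weakly and in second moment. Every subsequence has a further subsequence along which $te(\hat\beta^{\rm STL})\to r_0^2$ and $te(\hat\beta^{\rm MTL})\to r_2^2$ in probability. Here $(\kappa_i,r_i)_{i=0,1,2}$ are positive numbers satisfying*

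$$\Gamma_0=\gamma,\qquad P_0=0,\tag{2.2}$$

$$c_1\Gamma_1+c_2\Gamma_2=1,\qquad c_1P_1+c_2P_2=0,\tag{2.3}$$

$$\kappa_2^2v_2\le\gamma r_2^2,\qquad P_1>0\ \Longrightarrow\ r_1^2/\kappa_1\ge r_2^2/\kappa_2.\tag{2.4}$$

*If $\Sigma_1=\lambda\Sigma_2$, then also $\kappa_1=\lambda\kappa_2$ and $r_1^2=\lambda r_2^2$.*

The proof is in Appendix C. We call such numbers a *solution*. By the strong law of large numbers, a strict inequality between $r_0^2$ and $r_2^2$ that holds for every solution also holds whp between the test errors. We will not need uniqueness.

## 3 Examples of Negative Transfer and Their Insights

All examples have $\Sigma_1=\lambda\Sigma_2$, the simplest covariate shift considered in [1]. Proofs are in Appendix A.

### 3.1 Scarce Target Data

Define

$$\omega=\frac{\mathbb E\psi(\varepsilon)^2}{\rho''(0)\;\mathbb E\rho''(\varepsilon)\;\mathbb E\varepsilon^2}.$$

The square loss has $\omega=1$ for every noise law.

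**Theorem 3.1.** *Suppose $\omega>2$, and let $F<(\sqrt{2\omega}-\sqrt{\omega-1})^2$. There is $s>0$ such that the following holds for every sufficiently small fixed $\delta>0$. Under Assumption 2.1 with $\gamma=1-\delta$, $c_1=sc_2$ and $\Sigma_1=\delta^2\Sigma_2$, we have whp*

$$te(\hat\beta^{\rm MTL})>F\cdot te(\hat\beta^{\rm STL}).$$

The upper limit on $F$ exceeds one whenever $\omega>2$.

The target is almost interpolated, so its residuals use the curvature of $\rho$ at zero. The source residuals remain close to the noise and use the rest of the loss. When $\omega$ is large, the objective gives the source too much weight.

**Example 3.2 (Two-point noise).** Let $\varepsilon$ be uniform on $\{-1,1\}$. Take an even $\rho\in\mathcal L_K$ with $\rho''(0)=\rho''(1)=1$ and $\rho''=K$ outside small neighborhoods of $0$ and $\pm1$. As these neighborhoods shrink, $\psi(1)\to K$ and $\omega\to K^2$. Thus negative transfer occurs for every $K>\sqrt2$.

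**Example 3.3 (Gaussian noise).** Let $\varepsilon\sim N(0,\sigma^2)$. Take an even $\rho\in\mathcal L_K$ with $\rho''(0)=1$ and $\rho''=K$ outside a shrinking neighborhood of zero. Then $\omega\to K$, so negative transfer occurs for every $K>2$.

**Example 3.4 (Maximum likelihood).** Use the losses of Example 3.3, and give $\varepsilon$ the density proportional to $e^{-\rho}$. Both estimators in (1.1) are now correctly specified maximum likelihood estimators. Integration by parts gives $\mathbb E\psi(\varepsilon)^2=\mathbb E\rho''(\varepsilon)$, so $\omega=1/\mathbb E\varepsilon^2\to K$. Negative transfer occurs for every $K>2$, and its factor is unbounded as $K$ grows.

### 3.2 Arbitrary Target Sample Size

Negative transfer does not require the target to be near interpolation.

**Proposition 3.5.** *Let $K>2$ and $c_2>1$, and let $\varepsilon$ be uniform on $\{-1,1\}$. There are $\rho\in\mathcal L_K$ and $c_1,\lambda>0$ such that, under Assumption 2.1 with $\Sigma_1=\lambda\Sigma_2$, we have $te(\hat\beta^{\rm MTL})>te(\hat\beta^{\rm STL})$ whp.*

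## 4 Main Results: Sharp Curvature Thresholds for Positive Transfer

We now show that Examples 3.2 and 3.3 cannot be improved by any covariate shift or data ratio.

**Theorem 4.1.** *Under Assumption 2.1, suppose that either*

1. *$K\le\sqrt2$; or*
2. *$K\le2$ and $\varepsilon$ is a centered Gaussian.*

*Then $te(\hat\beta^{\rm MTL})<te(\hat\beta^{\rm STL})$ whp. Neither constant can be increased.*

The proof compares a gain with a cost. We can view $\Gamma_i$ as the average leverage of a sample from task $i$. The first equation in (2.3) says that the source takes some leverage from the target. The second says that the source changes the target's stationarity condition. Together they give

$$-P_2=\mu(\gamma-\Gamma_2),\qquad \mu:=P_1/\Gamma_1.\tag{4.1}$$

We bound the cost $\mu$ from above, and the target's marginal gain $\partial_\kappa P/\partial_\kappa\Gamma$ from below. Under either hypothesis, the gain is larger. Appendix B gives the details.

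### 4.1 The Size of Negative Transfer

**Theorem 4.2.** *Under Assumption 2.1, for every fixed $F>2K^2$, we have $te(\hat\beta^{\rm MTL})<F\cdot te(\hat\beta^{\rm STL})$ whp. Conversely, if $K>\sqrt2$ and*

$$F<\big(\sqrt2K-\sqrt{K^2-1}\big)^2,$$

*then some instance satisfying Assumption 2.1 has $te(\hat\beta^{\rm MTL})>F\cdot te(\hat\beta^{\rm STL})$ whp.*

*Proof.* The first claim follows from Lemma A.1 below. The second follows from Theorem 3.1 and Example 3.2. $\square$

The displayed quantity is at least $(\sqrt2-1)^2K^2$, so the order $K^2$ is sharp. We do not determine the exact worst-case factor. We also leave open the threshold for maximum likelihood, which our results place in $[\sqrt2,2]$.

## 5 Related Work

The closest works are [1, 2], which give the variance reduction and its limit for pooled least squares. Further quadratic-loss results cover interpolation [15], ridge regression on data mixtures [16], and multiple descent with heterogeneous sources [17].

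The single-task equations (2.2) are due to El Karoui, Bean, Bickel, Lim and Yu [4]. Rigorous treatments include [5, 6, 7], and [6] allows sample-dependent feature scales. Related systems for several covariances appear in [8, 9]. Lemma 2.2 is a result of this known type, and our proof uses the second-order Stein method of Bellec and Zhang [10, 11]. Our contribution is the comparison between the pooled and single-task solutions.

More data are known to hurt in other settings. These include least squares with unequal noise variances [12], empirical risk minimization on specially chosen distributions [13], and double descent [14]. Here the noise laws agree, the model is correct, and both estimators use more samples than features. We know of no earlier sharp condition on the loss for positive transfer in this setting.

## A Supplementary Materials for Section 3

For random variables, $\|\cdot\|$ denotes the $L^2$ norm. We begin with bounds valid for every $K$.

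**Lemma A.1.** *Every solution satisfies*

$$r_2^2\le\frac{2V\gamma}{1-\gamma},\qquad r_0^2\ge\frac{V\gamma}{K^2(1-\gamma)}.$$

*Proof.* For any $(\kappa,r)$, put $y=\varepsilon-R$, $Y=\mathbb Ey^2$ and $m=1-\Gamma$. The variable $y_\perp=y+mrZ$ is orthogonal to $Z$, and (2.1) gives

$$\|y_\perp\|^2=Y-m^2r^2=\Gamma Y+m\kappa P.$$

Write $\psi(\varepsilon)=\psi(R)+Sy$ with $S\in[1,K]$. Since $\psi(\varepsilon)$ is orthogonal to $Z$,

$$Y+P\le\mathbb E[y\psi(\varepsilon)]\le\sqrt{V(\Gamma Y+m\kappa P)}.$$

Also $m\kappa\le\Gamma$, because $\Gamma\ge\kappa/(1+\kappa)$. Therefore

$$Y+P\le V\Gamma\quad\text{if }P\ge0,\qquad Y\le V\Gamma+2|P|\quad\text{if }P<0.$$

In particular $P_1\le V\Gamma_1$, so (4.1) gives $-P_2\le V(\gamma-\Gamma_2)$. For either sign of $P_2$, we obtain

$$m_2r_2^2=Y_2-\kappa_2P_2\le V\Gamma_2+\Big(2+\frac{\Gamma_2}{m_2}\Big)V(\gamma-\Gamma_2)\le2V\Big(\Gamma_2+\frac{\gamma-\Gamma_2}{1-\gamma}\Big)=\frac{2V\gamma m_2}{1-\gamma}.$$

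Now work at $(\kappa_0,r_0)$, where $P=0$. The projection of $\psi(\varepsilon)$ onto $\operatorname{span}(y,Z)$ is parallel to $y_\perp$. Its squared norm is $(\mathbb ESy^2)^2/(\gamma Y)$. Since $\psi(R)=(y+r_0Z)/\kappa_0$ lies in this span, the remaining component has squared norm at most $\mathbb ES^2y^2-(\mathbb ESy^2)^2/Y$. Hence

$$\gamma V\le\mathbb ES^2y^2\le K^2Y=K^2(1-\gamma)r_0^2.\qquad\square$$

### A.1 Proof of Theorem 3.1

Write $a=\mathbb E\rho''(\varepsilon)$, $a_0=\rho''(0)$ and $\sigma^2=\mathbb E\varepsilon^2$. Fix $q\in(0,1)$ and set

$$s=\frac{qa_0}{a(1-q)^2}.$$

Take any sequence of solutions with $\delta\to0$, and abbreviate $(\kappa,r)=(\kappa_2,r_2)$. Equations (2.3) become

$$1-\Gamma_2=\delta+s\Gamma_1,\qquad P_2+sP_1=0.\tag{A.1}$$

Since $\kappa/(1+\kappa)\le\Gamma_2<1-\delta$, we have $\kappa\le1/\delta$. Lemma A.1 gives $r^2\le2V/\delta$.

For the source, $\kappa_1=\delta^2\kappa$ and $r_1^2=\delta^2r^2$ are both $O(\delta)$. Thus $R_1\to\varepsilon$ in $L^2$, and

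$$\Gamma_1/\kappa_1\to a,\qquad v_1\to V.$$

For the target, (A.1) now gives $1/(1+K\kappa)\le1-\Gamma_2=O(\delta)$. So $\delta\kappa$ is bounded away from zero. The bound $|R_2|\le|\varepsilon+rZ|/(1+\kappa)$ shows that $R_2\to0$ in $L^2$. Hence

$$\kappa(1-\Gamma_2)\to1/a_0,\qquad \mathbb E(\varepsilon-R_2)^2\to\sigma^2.$$

Pass to a subsequence with $\delta\kappa\to t$ and $r^2/\kappa\to T$. Multiplying (A.1) by $\kappa$ and using (2.1) gives

$$\frac1{a_0}=t+sat^2,\qquad \sigma^2-\frac T{a_0}+st^2(V-aT)=0.$$

The unique positive solution is

$$t=\frac{1-q}{a_0},\qquad T=\sigma^2a_0\frac{1+q\omega}{1+q}.$$

The same calculation with $s=0$ gives $\delta r_0^2\to\sigma^2$. Therefore, uniformly over solutions,

$$\frac{r_2^2}{r_0^2}\longrightarrow\frac{(1-q)(1+q\omega)}{1+q}.$$

For $\omega>2$, choose $q=\sqrt{2(\omega-1)/\omega}-1\in(0,1)$. The limit is then $(\sqrt{2\omega}-\sqrt{\omega-1})^2$. $\square$

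### A.2 Proof of Proposition 3.5

Choose an even $\rho\in\mathcal L_K$ with $\rho''=1$ within distance $\delta$ of $\pm1$, and $\rho''=K$ beyond distance $2\delta$. Then $\psi(x)\to Kx$ uniformly as $\delta\to0$. Set $\lambda=\delta^4$ and $c_1=sc_2/\lambda$, with $s>0$ fixed.

Write $(\kappa,r)=(\kappa_2,r_2)$. Both are bounded above, by $\Gamma_2<\gamma$ and Lemma A.1. They are bounded away from zero, because

$$\gamma\le(1+s)K\kappa,\qquad \gamma r^2\ge\kappa^2v_2\ge\frac{\kappa^2}{(1+\kappa)^2}.$$

Pass to a subsequence on which they converge.

The source residual satisfies $\|R_1-\varepsilon\|=O(\delta^2)$. Thus $\rho''(R_1)=1$ with probability tending to one, and

$$\Gamma_1/\lambda\to\kappa,\qquad P_1/\lambda\to\kappa K^2-r^2.$$

The target residual has a uniformly bounded density. Thus $\rho''(R_2)=K$ with probability tending to one, and

$$\Gamma_2\to g:=\frac{K\kappa}{1+K\kappa},\qquad P_2\to K(1-g)\big(g-(1-g)r^2\big).$$

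Equations (2.3) give $s\kappa=\gamma-g$ and

$$r^2=\frac g{1-g}\Big(1+\frac{(K-1)(\gamma-g)}{\gamma-g^2}\Big).$$

Every $g\in(0,\gamma)$ is the unique solution for some $s>0$. The same argument with $s=0$ gives $r_0^2\to\gamma/(1-\gamma)$, the value of this expression at $g=\gamma$.

The logarithmic derivative of the expression at $g=\gamma$ is $(2-K)/(\gamma(1-\gamma))<0$. Choose $g$ slightly below $\gamma$, and then take $\delta$ small. $\square$

## B Supplementary Materials for Section 4

We prove Theorem 4.1. Sharpness was shown in Examples 3.2 and 3.3. Since the classes $\mathcal L_K$ are nested, we may take $K=\sqrt2$ in case 1 and $K=2$ in case 2. Define the decreasing function

$$B(T)=\begin{cases}V/\sqrt2-(\sqrt2-1)T&\text{in case 1},\\ 2\sigma^2-T&\text{in case 2, where }\varepsilon\sim N(0,\sigma^2).\end{cases}$$

**Lemma B.1.** *The following hold for $\kappa,r>0$.*

*(a) If $P=0$, then $\partial_\kappa P>0$.*

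*(b) If $P<0$ and $0<\mu\le B(r^2/\kappa)$, then $\partial_\kappa P>\mu\,\partial_\kappa\Gamma$.*

*(c) In case 1, $P\le0$ implies $r^2/\kappa\ge V/2$.*

*(d) Suppose $P>0$, and in case 1 also suppose $r^2/\kappa\ge V/2$. Then $P/\Gamma\le B(r^2/\kappa)$.*

### B.1 Proof of Theorem 4.1

Suppose that a solution has $r:=r_2\ge r_0$. We keep $r$ fixed and vary $\kappa$.

**Part I: Locating the pooled solution.** Put $u=\kappa\psi(R)$ and $b=1/(1+\kappa\rho''(R))$. Then $\kappa\,\partial_\kappa u=bu$. Thus $\mathbb Eu^2$ increases strictly from $0$ to $\mathbb E\varepsilon^2+r^2$. Let $\kappa'$ be the point where it equals $\gamma r^2$, and use primes for evaluation at $(\kappa',r)$. By (2.4), $\kappa_2\le\kappa'$.

We claim that $\Gamma'\ge\gamma$. Equations (2.1) and (2.2) give $\mathbb Eu_0^2=\gamma r_0^2$. If $r=r_0$, then $\kappa'=\kappa_0$ and the claim follows. If $r>r_0$, monotonicity of $\psi$ and the bound $\mathbb E[u'u_0]\le\gamma rr_0$ give

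$$0\le\mathbb E\Big[\Big(\frac{u'}{\kappa'}-\frac{u_0}{\kappa_0}\Big)\big((r-r_0)Z-u'+u_0\big)\Big]\le\frac{r(r-r_0)}{\kappa'}(\Gamma'-\gamma).$$

This proves the claim. By (2.1), $P'\le0$. Lemma B.1(a) then implies $P(\kappa,r)<0$ for every $\kappa<\kappa'$.

Since $\Gamma_2<\gamma\le\Gamma'$, there is $\kappa''\in(\kappa_2,\kappa']$ with

$$\Gamma(\kappa'',r)=\gamma,\qquad P(\kappa'',r)\le0.\tag{B.1}$$

In particular $P_2<0$, and hence $\mu=P_1/\Gamma_1>0$.

**Part II: Comparing the cost with the gain.** By (2.4), $r_1^2/\kappa_1\ge r^2/\kappa_2$. Parts (c) and (d) of Lemma B.1 yield

$$\mu\le B(r_1^2/\kappa_1)\le B(r^2/\kappa)\qquad\text{for all }\kappa\ge\kappa_2.$$

Integrating part (b) over $(\kappa_2,\kappa'')$ and using (4.1), we get

$$P(\kappa'',r)-P_2>\mu(\gamma-\Gamma_2)=-P_2.$$

This contradicts (B.1). Hence every solution has $r_2<r_0$. $\square$

### B.2 Proof of Lemma B.1 for Gaussian Noise

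Let $s^2=\sigma^2+r^2$, $\xi=(\varepsilon+rZ)/s$ and $g=\kappa\psi(R)/s$. Then $\xi$ is standard normal. The variable $g$ is a function of $\xi$ that vanishes at zero. Its slope lies between

$$\alpha=\frac{\kappa}{1+\kappa}\qquad\text{and}\qquad\bar\alpha=\frac{2\kappa}{1+2\kappa}<2\alpha.$$

We have $\Gamma=\mathbb E[\xi g]$, $\kappa P=s^2\mathbb Eg^2-r^2\Gamma$, and $\Gamma^2\le\mathbb Eg^2\le\bar\alpha\Gamma$. Consequently,

$$\frac P\Gamma\le\frac{2\sigma^2-r^2/\kappa}{1+2\kappa},$$

which proves (d).

Next, $\kappa\,\partial_\kappa g=bg$ and $g^2\ge\alpha\xi g\ge0$. Differentiation gives

$$\kappa^2(\partial_\kappa P-\mu\,\partial_\kappa\Gamma)\ge(2s^2\alpha-r^2-\mu\kappa)\,\mathbb E[b\xi g]-\kappa P.$$

If $P=0$, then $r^2\le s^2\bar\alpha<2s^2\alpha$. Taking $\mu=0$ proves (a).

If $P<0$, then $\alpha\le\Gamma\le r^2/s^2$, which implies $s^2\alpha\ge\kappa\sigma^2$. The hypothesis of (b) gives $r^2+\mu\kappa\le2\kappa\sigma^2$. So the right side is at least $-\kappa P>0$. $\square$

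### B.3 Proof of Lemma B.1 for General Noise

Put $k=\sqrt2-1$ and

$$b_+=\frac1{1+\kappa},\qquad \alpha=1-b_+,\qquad \tau=1+k\alpha,\qquad b_-=\frac1{1+\sqrt2\kappa}=\frac{b_+}{\tau}.$$

The variable $b=1/(1+\kappa\rho''(R))$ takes values in $[b_-,b_+]$. Let $b_c$ be the midpoint of this interval, and let $\Delta=k\alpha b_-$ be its length. Define $z\in[0,1]$ by

$$m:=\mathbb Eb=1-\Gamma=b_+-\Delta z.$$

In this subsection we normalize by $r$:

$$y=\frac{\varepsilon-R}{r},\qquad u=y+Z=\frac{\kappa\psi(R)}r,\qquad \zeta=\frac{\kappa\psi(\varepsilon)}r,\qquad x=\frac{\kappa V}{2r^2},\qquad N=-\frac{\kappa P}{r^2}.$$

By the mean value theorem, $y=\tilde b(\zeta-Z)$ for some $\tilde b\in[b_-,b_+]$. Also $\partial_Zy=-b$. Together with (2.1), this gives

$$\mathbb E[yZ]=-m,\quad \mathbb E[uZ]=\Gamma\ge\alpha,\quad \mathbb E[yu]=-N,\quad \|y\|^2=m-N,\quad \|u\|^2=\Gamma-N.\tag{B.2}$$

Finally, $\mathbb E[\zeta Z]=0$ and $\|\zeta\|^2=2\kappa x$.

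**Step 1: The source bound.** Under the hypotheses of (d), we have $x\le1$. Put $\eta=1+N/\Gamma<1$. Then

$$\eta\Gamma=1-\|y\|^2\ge1-b_+^2(1+2\kappa x)=\alpha^2+2\alpha b_+(1-x).$$

We also have $\Gamma\le1-b_-=\sqrt2\alpha/\tau$ and $\tau(\alpha+\sqrt2b_+)=\sqrt2+k^2\alpha b_+$. Therefore

$$\eta\ge\frac\tau{\sqrt2}\big(\alpha+2b_+(1-x)\big)\ge\min\{1,\sqrt2(1-x)\}.$$

Since $\eta<1$, it follows that $\eta\ge\sqrt2(1-x)$. This is (d).

For the rest of the proof, assume $N\ge0$.

**Step 2: A lower bound on $1-x$.** Let $q^2=\|y+mZ\|^2=m\Gamma-N$. Taking expectations in

$$\big(y-b_-(\zeta-Z)\big)\big(b_+(\zeta-Z)-y\big)\ge0$$

gives

$$(b_++b_-)\,\mathbb E[y\zeta]\ge q^2+b_+b_-\|\zeta\|^2-\Delta^2z(1-z).$$

On the other hand, $2b_-\mathbb E[y\zeta]\le q^2+b_-^2\|\zeta\|^2$. Combining the two inequalities,

$$b_-^2\|\zeta\|^2\le q^2+2b_-\Delta z(1-z).$$

Now use $q^2\le\alpha b_++\Delta z(b_+-\alpha)-N$ and $2-\tau^2=kb_+(\sqrt2+\tau)$. We obtain

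$$\sqrt2(1-x)\ge\eta_0+\frac{\tau^2N}{\sqrt2\,\alpha b_+},\tag{B.3}$$

where

$$\eta_0=\frac{kb_+L}{\sqrt2},\qquad L=\sqrt2+\tau(1-z+z\kappa)-2z(1-z).$$

Since $L\ge\sqrt2+1-3z+2z^2\ge\sqrt2-1/8$, we have $\eta_0\ge3b_+/8$. In particular $x<1$, which proves (c).

**Step 3: The derivative.** Put $\eta=1-\mu\kappa/r^2$. Since $\kappa\,\partial_\kappa y=\kappa\,\partial_\kappa u=bu$,

$$\frac{\kappa^2}{r^2}(\partial_\kappa P-\mu\,\partial_\kappa\Gamma)=D(\eta):=\mathbb E[bu(2y+\eta Z)]+N.$$

By (B.2), $\|y\|\le1$ and $\|u\|\ge\alpha$. Using $|b-b_c|\le\Delta/2$,

$$D(1)=\mathbb E[bu^2]+(1-b_c)N+\mathbb E[(b-b_c)yu]\ge\|u\|\,(b_-\alpha-\Delta/2)>0.$$

This proves (a).

The hypothesis of (b) says that $\sqrt2(1-x)\le\eta<1$. By (B.3),

$$\eta_0\le\eta<1,\qquad N\le\sqrt2\,\alpha b_+(\eta-\eta_0).\tag{B.4}$$

It remains to prove $D(\eta)>0$ under (B.4).

**Step 4: The case $\kappa\le4$.** By (B.2), we have

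$$\mathbb E[u(2y+\eta Z)]=\eta\Gamma-2N,\qquad \|2y+\eta Z\|^2\le4(1-\eta)b_++\eta^2.$$

Cauchy–Schwarz gives

$$D(\eta)\ge b_c(\eta\Gamma-2N)+N-\frac\Delta2\sqrt{\Gamma\big(4(1-\eta)b_++\eta^2\big)}.$$

Use (B.4), together with $2-1/b_c\le b_+$, $\alpha\le\Gamma$ and $\Delta/(2b_c)=k\alpha/(\tau+1)$. This yields

$$\frac{D(\eta)}{b_c\Gamma}\ge f(\eta):=\eta-\sqrt2\,b_+^2(\eta-\eta_0)-\frac{k\sqrt\alpha}{\tau+1}\sqrt{4(1-\eta)b_++\eta^2}.$$

The radicand equals $(\eta-2b_+)^2+4\alpha b_+$, so $f$ is concave. It suffices to check the endpoints.

At $\eta=1$, we use $b_+(1-\eta_0)\le b_+(1-3b_+/8)\le5/8$. This gives

$$f(1)\ge0.11+0.89\alpha-0.21\sqrt\alpha>0.$$

At $\eta=\eta_0$, bound $1-\eta_0$ by $1$ in the radicand and square. We see that $f(\eta_0)>0$ follows from

$$L^2\big((\tau+1)^2-k^2\alpha\big)>8\kappa.\tag{B.5}$$

The second factor on the left is at least $4+1.48\alpha$.

- If $\kappa\le2$, then $L\ge\sqrt2+1-(3-\kappa)^2/8\ge1.28+\kappa/2$. Hence $L^2\ge2.56\kappa$, and (B.5) holds.
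- If $2\le\kappa\le4$, then $\alpha\ge2/3$ and $L\ge\sqrt2+\tau-1/8\ge2.56$. The left side of (B.5) is at least $2.56^2\cdot4.98>32$.

**Step 5: The case $\kappa\ge4$.** Here $b_+\le1/5$ and $\tau\ge1.33$. The function $D$ is affine, with slope

$$\mathbb E[buZ]\ge b_c\Gamma-\frac\Delta2\sqrt\Gamma\ge\frac\Delta k\Big(1-\frac k2(\sqrt\alpha-\alpha)\Big)\ge0.948\,\frac\Delta k.\tag{B.6}$$

We first bound $D(b_-)$, using the independence of $\varepsilon$ and $Z$. Let

$$W=u(2y+b_-Z),\qquad Y_\varepsilon=\mathbb E[y^2\mid\varepsilon],\qquad e_\varepsilon=\mathbb E[b_+-b\mid\varepsilon].$$

Conditional integration by parts gives

$$\mathbb E[W\mid\varepsilon]=2Y_\varepsilon-(2+b_-)\,\mathbb E[b\mid\varepsilon]+b_-\le2Y_\varepsilon.$$

Moreover,

$$\partial_ZW=(2+b_--4b)\,y-\big((2+b_-)b-2b_-\big)Z.$$

The first coefficient lies in $[0,2-3b_-]$. The second lies in $[0,b_-]$, since $2\Delta+b_+b_-=b_-(2k\alpha+b_+)$. The Gaussian Poincaré inequality and convexity of the square give

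$$\operatorname{Var}(W\mid\varepsilon)\le\big((2-3b_-)\sqrt{Y_\varepsilon}+b_-\big)^2\le4Y_\varepsilon+\tfrac23b_-.$$

Since $b_+-b\in[0,\Delta]$, its conditional variance is at most $e_\varepsilon(\Delta-e_\varepsilon)$. By Cauchy–Schwarz and AM–GM,

$$\begin{aligned}\mathbb E[(b_+-b)W\mid\varepsilon]&\le2e_\varepsilon Y_\varepsilon+\frac{e_\varepsilon}2+\frac{\Delta-e_\varepsilon}2\operatorname{Var}(W\mid\varepsilon)\\&\le\Delta\Big(2Y_\varepsilon+\frac{b_-}3\Big)+\frac{e_\varepsilon}2.\end{aligned}$$

We have $\mathbb EY_\varepsilon\le b_+-\Delta z$ and $\mathbb Ee_\varepsilon=\Delta z$. Also,

$$b_+\mathbb EW+N=b_+b_-\Gamma+(1-2b_+)N\ge b_+\Delta/k.$$

Therefore

$$\frac{D(b_-)}\Delta\ge b_+\Big(\frac1k-2-\frac1{3\tau}\Big)+2\Delta z-\frac z2\ge0.16\,b_++0.49\,b_+z-\frac z2.\tag{B.7}$$

Next, $k\tau(\sqrt2+\tau)\ge\sqrt2$ and $\tau(\alpha-b_+)\ge\sqrt2-3.25b_+$. The definition of $\eta_0$ gives

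$$\eta_0-b_-\ge\frac{kz}{\sqrt2}\big(\sqrt2-5.25b_++2b_+z\big)\ge0.$$

Combining this with (B.6), (B.7) and $1/b_+\ge5$, we conclude that

$$\frac{D(\eta)}{\Delta b_+}\ge0.16+\Big(0.49+\frac{0.447}{b_+}-3.52\Big)z+1.34z^2\ge0.16-0.8z+1.34z^2>0.$$

The last quadratic has negative discriminant. This proves (b). $\square$

## C Proof of Lemma 2.2

We treat the pooled estimator. The same argument with the source omitted gives (2.2).

After a linear change of coordinates, $\Sigma_t=\operatorname{diag}(\lambda_{tj})$ with $\lambda_{2j}=1$. Stack the two designs into $X$, and let $\Pi_t$ project onto the samples of task $t$. Write $d=\hat\beta^{\rm MTL}-\beta$ and $\hat R=\varepsilon-Xd$. In this appendix, $\psi$ without an argument denotes the vector $\psi(\hat R)$. Set

$$D=\operatorname{diag}(\rho''(\hat R)),\qquad G=(X^\top DX)^{-1},\qquad Q=D-DXGX^\top D.$$

We use the second-order Stein identity [10]. For a standard Gaussian vector $z$ and a $C^1$ map $f$ with $f$ and $\nabla f$ square integrable, it states that

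$$\mathbb E(z^\top f-\operatorname{div}f)^2=\mathbb E\|f\|^2+\mathbb E\operatorname{Tr}[(\nabla f)^2].$$

Applying it to $f-\mathbb Ef$ and using the Poincaré inequality gives, for $z\sim N(0,S)$,

$$\mathbb E\big(z^\top f-\operatorname{Tr}(S\nabla f)-z^\top\mathbb Ef\big)^2\le2\|S\|^2\,\mathbb E\|\nabla f\|_F^2.\tag{C.1}$$

**Step 1: Concentration.** Let $\chi=1+\|X\|/\sqrt p+\sqrt p/s_{\min}(X)$. Since $c_2>1$, standard Gaussian singular value bounds show that each fixed moment of $\chi$ is bounded for large $p$. Write $\lesssim$ for an inequality up to a factor $C\chi^C$.

Stationarity gives $X^\top\psi=0$. Strong convexity then gives $\|Xd\|\le K\|\varepsilon\|$. Thus $\|d\|\lesssim1$ and $\|\psi\|\lesssim\sqrt p$.

The derivatives with respect to $X$, in a direction $E$ with $\|E\|_F=1$, are

$$\dot d=G(E^\top\psi-X^\top DEd),\qquad \dot\psi=-QEd-DXGE^\top\psi.\tag{C.2}$$

Hence $\|\dot d\|\lesssim p^{-1/2}$, and the derivative of $\hat R$ has norm $\lesssim1$. Since $\rho'''$ is bounded, the product rule gives

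$$\|\dot D\|_F+p\|\dot G\|_F+\|\dot Q\|_F\lesssim1.$$

By the Poincaré inequality, each of

$$\operatorname{Tr}(\Sigma_tG),\qquad d^\top\Sigma_td,\qquad p^{-1}\operatorname{Tr}(\Pi_tQ)$$

has variance $O(1/p)$. All three have bounded moments. Along a subsequence, they converge in every $L^q$ to constants $\kappa_t>0$, $r_t^2$ and $h_t\ge0$, respectively.

The matrix $D^{-1/2}QD^{-1/2}$ is a projection of corank $p$, and $D\succeq\mathrm{Id}$. Therefore $h_2\ge c_2-1>0$.

**Step 2: Rows.** Let $x_i$ be a row of task $t$, and let $\bar d_i$ be the expectation of $d$ over that row. By (C.2),

$$\nabla_{x_i}d=\psi_iG-D_{ii}Gx_id^\top.$$

Its squared Frobenius norm is $\lesssim(1+\psi_i^2)/p$, and its rank-one term has norm $\lesssim p^{-1/2}$. Thus (C.1) gives

$$x_i^\top d=\kappa_t\psi_i+x_i^\top\bar d_i+o(1).\tag{C.3}$$

In this step, errors are in mean square, averaged over $i$.

The Poincaré inequality gives $\|d-\bar d_i\|=o(1)$. Since $\bar d_i$ is independent of $x_i$, we can write $x_i^\top\bar d_i=-r_tZ_i+o(1)$ with $Z_i$ standard normal. So

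$$\hat R_i+\kappa_t\psi(\hat R_i)=\varepsilon_i+r_tZ_i+o(1).$$

The map $R\mapsto R+\kappa_t\psi(R)$ has a 1-Lipschitz inverse. It follows that

$$\frac{\mathbb E\|\Pi_t\psi\|^2}{n_t}\to v_t,\qquad \frac{\mathbb E[\psi^\top\Pi_tXd]}{n_t}\to P_t.\tag{C.4}$$

Since $\psi^\top Xd=0$, we get $c_1P_1+c_2P_2=0$.

For $\phi_t=\mathbb E[\Pi_t\psi]$, we also obtain

$$\|\phi_t\|^2/n_t\to\mathbb E\big(\mathbb E[\psi(R_t)\mid\varepsilon]\big)^2>0.$$

The limit is positive because the conditional mean is strictly increasing in $\varepsilon$, and $\varepsilon$ is not constant. In particular, $v_t>0$.

**Step 3: Columns.** Let $\xi_j$ be column $j$ of $X$. Let $\bar\psi_j$ be the expectation of $\psi$ over that column, and put $g_{tj}=\xi_j^\top\Pi_t\bar\psi_j$. By (C.2),

$$\nabla_{\xi_j}\psi=-d_jQ-DXGe_j\psi^\top.$$

Its squared Frobenius norm is $\lesssim1+pd_j^2$, and its rank-one term has norm $\lesssim1$. By (C.1) and Step 1,

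$$\xi_j^\top\Pi_t\psi=g_{tj}-p\lambda_{tj}h_td_j+\mathcal E_{tj},\qquad \sum_j\mathbb E\,\mathcal E_{tj}^2=o(p^2).\tag{C.5}$$

Put $H_j=\lambda_{1j}h_1+h_2$. Summing (C.5) over $t$ and using stationarity gives

$$\sum_j\mathbb E\Big(d_j-\frac{g_{1j}+g_{2j}}{pH_j}\Big)^2=o(1).\tag{C.6}$$

Given the other columns, $g_{1j}$ and $g_{2j}$ are independent centered Gaussians with variances $\lambda_{tj}\|\Pi_t\bar\psi_j\|^2$. Also $\sum_j\mathbb E\|\psi-\bar\psi_j\|^2=O(p)$, by the Poincaré inequality.

Let $\tilde\kappa_t=p^{-1}\sum_j\lambda_{tj}/H_j$. Computing second moments from (C.4)–(C.6), we find

$$r_t^2=\frac1p\sum_j\frac{\lambda_{tj}(\lambda_{1j}c_1v_1+c_2v_2)}{H_j^2}+o(1),\tag{C.7}$$

$$c_tP_t=c_tv_t\tilde\kappa_t-h_tr_t^2+o(1),\qquad \mathbb E[\phi_t^\top Xd]=\tilde\kappa_t\|\phi_t\|^2+o(p).\tag{C.8}$$

In particular, $r_t>0$.

**Step 4: Identifying the limits.** Equation (C.3) gives $\mathbb E[\phi_t^\top Xd]=\kappa_t\|\phi_t\|^2+o(p)$. Comparing with (C.8) shows that $\tilde\kappa_t\to\kappa_t$.

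The first equation in (C.8), together with (2.1), now gives $h_t\kappa_t=c_t\Gamma_t$. Since $h_1\tilde\kappa_1+h_2\tilde\kappa_2=1$, this completes the proof of (2.3).

By (C.7) and Cauchy–Schwarz, $r_2^2\ge c_2v_2\kappa_2^2$. This is the first claim in (2.4).

For the second claim, set

$$w_t=\frac{c_tv_t}{h_t},\qquad \pi_j=\frac{\lambda_{1j}h_1}{H_j},\qquad T_j=\pi_jw_1+(1-\pi_j)w_2.$$

Equation (C.7) says that

$$\frac{r_1^2}{\kappa_1}=\lim\frac{\sum_j\pi_jT_j}{\sum_j\pi_j},\qquad \frac{r_2^2}{\kappa_2}=\lim\frac{\sum_j(1-\pi_j)T_j}{\sum_j(1-\pi_j)}.$$

If $P_1>0$, then (C.8) gives $w_1>r_1^2/\kappa_1$, and hence $w_1>w_2$. So $T_j$ increases with $\pi_j$. By Chebyshev's sum inequality, the first average is at least $p^{-1}\sum_jT_j$, and the second is at most that number. This proves (2.4).

The claim for $\Sigma_1=\lambda\Sigma_2$ follows from the definitions in Step 1. $\square$
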